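# Plastic Depth: Feedforward Hebbian Networks that Compute Posteriors and Provably Assemble Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

A single new fact can reorganize much of what a person already knows. Levine, van Dijk and Kay recently found this behavior in AutoHebb, a class of feedforward networks that learn only through neuromodulated Hebbian plasticity. Their theory treats one ranking, and one link between two rankings that are assumed to be learned already. It leaves open what such networks compute in general, whether they can learn long streams without forgetting, and how many plastic layers they need.

We answer these questions for linear plastic layers with feedforward gain control. (i) A deep stack of such layers approximates Bayesian linear regression on every input stream, with a prior given explicitly by its fixed weights. After one pass over $T$ trials, its loss on the whole past is within a factor $1+\epsilon$ of joint training. For polynomially bounded prior variances, depth $O(\epsilon^{-1/2}\log^4T)$ suffices in every input dimension. (ii) One network of depth $O(\log^3N)$ performs transitive inference, transitive equivalence, both linking tasks and their uncued mixtures on $N$ items, without error and over an unlimited lifetime. (iii) Both results transfer to the original tanh architecture with a constant-factor increase in depth and width. (iv) Linear plastic networks with boundedly many cell types need $\Omega(\log N)$ plastic layers for one-shot linking, whatever their widths, fixed weights and control networks.

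## 1 Introduction

People who have learned two separate rankings can merge them after seeing how a single pair of items compares [2]. This "knowledge assembly" calls on both zero-shot inference (ZI) and continual learning (CL). Earlier lessons must survive, and a new lesson must change the responses to items that are absent from it.

Meta-learned plastic networks can acquire this ability. Miconi and Kay [3] obtained it with recurrence. Levine, van Dijk and Kay [1] then obtained it in the feedforward AutoHebb architecture. They observed that one plastic layer was enough for transitive inference, whereas linking seemed to need two. They proved that one update links two lists, provided the lists already have suitable representations. They gave no guarantee for equivalence, for repeated linking or for retention across tasks, and they noted that the need for a second plastic layer was unproved.

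For linear problems, the ideal learner is known. Regularized least squares on all past trials is insensitive to their order, and batch solutions of this kind generalize transitively [4]. Fitting tasks one after another, by contrast, causes forgetting [5]. The difficulty is that online least squares uses an inverse covariance matrix. Local implementations of such computations rely on recurrence [6, 7], or on triangular arrays with one stage per input dimension [8, 9]. Cascades of simple adaptive stages perform well in experiments [10, 11], and a universality theorem is available when supervised feedback connections reach every layer [12].

Sequence models offer other routes to least squares. They attend to the entire batch [13], query a memory with a different vector from the one used to write it [14, 15], or call a linear solver [16]. Naively stacking causal layers gives a biased algorithm instead [17]. A feedforward Hebbian layer has none of these options. It is visited once per trial, and the same presynaptic vector both reads and writes it.

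Here we show that depth overcomes this restriction. An anti-Hebbian layer multiplies the history of activity by the inverse of a triangular matrix. Across layers, these matrices multiply to an approximate Cholesky factor of the Bayesian covariance of all past targets. To our knowledge, this gives the first guarantee that a feedforward Hebbian network matches joint training on arbitrary streams with linear width and dimension-independent depth. We deduce exact solutions to all the tasks of [1], and prove that the depth must grow with the number of items.

## 2 Deep AutoHebb networks

### 2.1 Architecture

The networks of [1], with unit learning rate and no decay, have layers and updates

$$
\mathbf h_l=\tanh\big((\mathbf W_l+\mathbf A_l\odot\mathbf P_l)\mathbf h_{l-1}+\mathbf b_l\big),\qquad
\mathbf P_l\leftarrow\mathbf P_l+m\,\mathbf h_l\mathbf h_{l-1}^\top. \tag{1}
$$

The parameters $\mathbf W_l,\mathbf A_l,\mathbf b_l$ are fixed, and the plastic weights $\mathbf P_l$ start at zero. A control network computes the scalar neuromodulator $m$ from the last layer and a feedback bit. If there are several neuromodulators, each has its own $\mathbf A_l$ and $\mathbf P_l$.

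We work with linear plastic layers, as the analysis in [1] does, and return to (1) in Section 4.3. All norms are Euclidean or operator norms.

**Main network.** Fix a budget of $T\ge1$ learning trials, and set

$$
\tau=\lceil\log_2(T+1)\rceil,\qquad 0<\rho\le\frac1{12\tau^2},\qquad c=\sqrt{\frac{\rho}{2T}}.
$$

A *stack* of depth $L$ maps an input $\mathbf x\in\mathbb R^d$ to $(\mathbf h_0,y_0,\gamma_0)=(c\mathbf x,0,1)$ and then computes

$$
\begin{gathered}
\mathbf v_l=(\mathbf W_l+\mathbf P_l)\mathbf h_{l-1},\qquad u_l=y_{l-1}+\mathbf p_l^\top\mathbf h_{l-1},\\
(\mathbf h_l,y_l,\gamma_l)=\psi(\|\mathbf h_{l-1}\|^2)\,(\mathbf v_l,u_l,\gamma_{l-1}).
\end{gathered} \tag{2}
$$

The gain $\psi$ models feedforward inhibition. It may be any positive function on $[0,1/6]$ with

$$
|\psi(r)^{-2}-1-r|\le r^2, \tag{3}
$$

for example $(1+r)^{-1/2}$ or $1-r/2$. Lemma A.1 shows that its argument stays in this interval. The outputs are the scalars $y_L$ and $\gamma_L$.

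**Plastic weights.** The weights $\mathbf P_l,\mathbf p_l$ start at zero. After a trial with target $s$, the control network chooses a gate $\mu\in\{0,1\}$, and

$$
\mathbf P_l\leftarrow\mathbf P_l-\mu\,\mathbf v_l\mathbf h_{l-1}^\top,\qquad
\mathbf p_l\leftarrow\mathbf p_l+\mu\,(s\gamma_{l-1}-u_l)\mathbf h_{l-1}. \tag{4}
$$

We call trials with $\mu=1$ *learning trials*. The only broadcast signals are $\mu$ and $\mu s$. In a binary task, the control network recovers $s=\hat s(2\phi-1)$ from the network's choice $\hat s\in\{\pm1\}$ and the feedback bit $\phi$.

Put $\mathbf B_0=c\mathbf I$ and $\mathbf B_l=(\mathbf W_l+\mathbf P_l)\mathbf B_{l-1}$. Induction on (2) gives $\mathbf h_l=\gamma_l\mathbf B_l\mathbf x$ and

$$
y_L/\gamma_L=\mathbf w^\top\mathbf x,\qquad \mathbf w=\sum_{l=1}^L\mathbf B_{l-1}^\top\mathbf p_l.
$$

We call $\mathbf w$ the stack's *predictor*.

### 2.2 Fixed weights

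The matrices $\mathbf W_l$ may have any compatible sizes. Define

$$
\boldsymbol\Theta_0=c\mathbf I,\qquad\boldsymbol\Theta_l=\mathbf W_l\boldsymbol\Theta_{l-1},\qquad
\boldsymbol\Sigma=\sum_{l=0}^{L-1}\boldsymbol\Theta_l^\top\boldsymbol\Theta_l. \tag{5}
$$

We assume only that

$$
\|\mathbf W_l\|^2\le1+\rho\ \text{ for all }l,\qquad \boldsymbol\Sigma\succeq\frac1{2T}\mathbf I. \tag{6}
$$

Informally, no layer amplifies much, and no input direction dies out too early. For example, (6) holds if $(1+\rho)^L\ge2$ and each $\mathbf W_l$ is $\sqrt{1+\rho}$ times an arbitrary orthogonal matrix.

## 3 Tasks

### 3.1 Continual regression

Trials $(\mathbf x_i,s_i)$ arrive once each, with $\|\mathbf x_i\|\le1$ and $s_i\in\mathbb R$. The stream is otherwise arbitrary and has no marked task boundaries. After $t$ trials, define

$$
F(\mathbf w)=\sum_{i\le t}(\mathbf w^\top\mathbf x_i-s_i)^2+\mathbf w^\top\boldsymbol\Sigma^{-1}\mathbf w,\qquad
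\mathbf C=\Big(\boldsymbol\Sigma^{-1}+\sum_{i\le t}\mathbf x_i\mathbf x_i^\top\Big)^{-1}.
$$

Joint training on all past trials attains $\min F$. Under the prior $\mathcal N(0,\boldsymbol\Sigma)$ and unit Gaussian noise, the minimizer is the posterior mean, and $1+\mathbf x^\top\mathbf C\mathbf x$ is the predictive variance at $\mathbf x$.

### 3.2 Ranking, grouping and linking

There are $N\ge2$ items $\mathbf x_I\in\mathbb R^d$ with $\|\mathbf x_I\|\le1/2$ and

$$
\Big\|\sum_Ia_I\mathbf x_I\Big\|\ge\alpha\|\mathbf a\|\quad\text{for all }\mathbf a\in\mathbb R^N, \tag{7}
$$

where $0<\alpha\le 1/2$. The random sign vectors of [1], scaled by $1/(2\sqrt d)$, satisfy (7) with $\alpha=1/4$ and probability $1-e^{-\Omega(d)}$ once $d/N$ exceeds an absolute constant [18, Theorem 4.6.1].

The items are partitioned into tasks of two kinds.

- In a **ranking task**, items have distinct integer ranks $r_I$. A training trial shows a pair $(I,J)$ with $|r_I-r_J|=1$ and has target $r_I-r_J$.
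- In a **grouping task**, items belong to groups. A training trial shows any pair from the task and has target $+1$ for "same" or $-1$ for "different".

A *lifetime* is any finite or infinite sequence of training trials, with the tasks interleaved arbitrarily. The network is told neither the partition nor the kind of any task. It may be tested at any moment, with plasticity frozen during the test.

This includes transitive inference (TI), transitive equivalence (TE), the linking tasks TI-L and TE-L, and the multi-task setting of [1]. It also allows any number of successive links.

## 4 Results

### 4.1 Continual learning (CL)

**Deep stacks compute posteriors.** Our main result holds for all fixed weights satisfying (6).

**Theorem 4.1.** *Let $\theta=21\tau^2\rho^2L$. After any sequence of at most $T$ learning trials, the predictor satisfies*

$$
F(\mathbf w)\le\Big(1+\tfrac12(e^\theta-1)^2\Big)\min F. \tag{8}
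$$

*Moreover, for every query with $\|\mathbf x\|\le1$,*

$$
e^{-\theta}\,(1+\mathbf x^\top\mathbf C\mathbf x)\le\gamma_L^{-2}\le e^{\theta}\,(1+\mathbf x^\top\mathbf C\mathbf x). \tag{9}
$$

If the total gain $\rho L$ is held fixed, then $\theta$ decreases like $1/L$. A deep stack therefore reports the posterior mean through $y_L/\gamma_L$ and the predictive variance through $\gamma_L^{-2}$. Neither quantity depends on the order of the trials. Meta-learning is often interpreted as the choice of a prior [19], and here (5) gives that prior explicitly.

**Polylogarithmic depth suffices.**

**Corollary 4.2.** *Let $0<\epsilon\le1$, and let a desired prior covariance have spectrum in $[1/(2T),\sigma]$. For every*

$$
L\ge100\,\epsilon^{-1/2}\,\tau^2\ln^2(1+2T\sigma),
$$

*there is a stack with this prior, using the same $d\times d$ fixed matrix in every layer, such that $F(\mathbf w)\le(1+\epsilon)\min F$ at every time $t\le T$ on every stream. It also satisfies (9) with $\theta\le\sqrt\epsilon$.*

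The depth does not involve $d$. The same bound therefore holds for kernel regression behind any fixed feature map into the unit ball of a Euclidean space. Proofs are in Appendix A.

### 4.2 Zero-shot inference (ZI)

**One network for all tasks.** The posterior mean supplies ranks. The variance reveals whether two items have been connected by experience, which supplies groups. The variance also lets the control network suppress learning on redundant trials, and this removes the limit on the lifetime.

**Theorem 4.3.** *For every $N,d,\alpha$, there is a network of three parallel stacks of width $d$ and depth $O(\log^2N\,\log(N/\alpha))$, with choice and control computed by $O(1)$ threshold units, that has the following properties. They hold for all items satisfying Section 3.2, at every moment of every lifetime.*

1. *If two distinct items of a ranking task are joined by a chain of presented pairs, the network orders them correctly.*
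2. *If two items of a grouping task are joined by a chain of pairs, each presented in both orders, the network answers "same" exactly when they are joined by a chain of presented "same" pairs.*
3. *Each stack changes its weights at most $N-1$ times.*

*If all tasks are of one known kind, one stack suffices.*

In each protocol of [1], every test trial is thus answered correctly once each training pair has been shown. Later tasks and massed repetition cannot spoil these answers. The proof is in Appendix B.

### 4.3 The original architecture

Equations (2) and (4) use multiplicative gains and two broadcast signals. Both can be removed.

**Proposition 4.4.** *Consider a stack of width $d$ with $\psi(r)=1-r/2$ and targets $\pm1$. For every $\xi>0$, there are $\delta>0$ and a network of the form (1), with $O(L)$ layers of $O(d)$ units and the single neuromodulator $m=\mu(-1+\delta s)$, with the following property. After any lifetime containing at most $T$ learning trials, two linear readouts of its last layer are within $\xi$ of $y_L$ and $\gamma_L$ on every query with $\|\mathbf x\|\le1$.*

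*In particular, Theorem 4.3 holds for networks of the form (1), with one neuromodulator per stack.*

The tonic part of $m$ drives the learning of input statistics, and the phasic part carries the target. The proof is in Appendix C.

### 4.4 Necessity of plastic depth

A *linear plastic network of depth $L$ with $k$ cell types* receives $\mathbf z_0=(\mathbf x_I,\mathbf x_J)$ and obeys

$$
\mathbf a_l=\mathbf U_l\mathbf z_{l-1},\qquad\mathbf z_l=(\mathbf W_l+\mathbf P_l)\mathbf a_l,\qquad
\mathbf P_l\leftarrow\mathbf P_l+\mathbf A_l(t)\odot\mathbf z_l\mathbf a_l^\top. \tag{10}
$$

The fixed matrices $\mathbf U_l,\mathbf W_l$ and their sizes are arbitrary, and $\mathbf P_l$ starts at zero. The coordinates of each $\mathbf a_l$ and $\mathbf z_l$ are divided into at most $k$ types. Each entry of $\mathbf A_l(t)$ depends only on the types of its row and column.

The network may also have any number of plastic readouts $\mathbf p^\top\mathbf a_l$, with increments $\mathbf b(t)\odot\mathbf a_l$, where $\mathbf b(t)$ is constant on types. The modulators $\mathbf A_l(t)$ and $\mathbf b(t)$ may be **arbitrary functions of the entire history**. The response is any fixed function of the activities and readouts.

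The two reverse-engineered networks of [1] belong to this class, with $k=1$ and $L=1,2$. A stack also belongs to it: take $\mathbf z_l=\mathbf B_l(\mathbf x_I-\mathbf x_J)$ and absorb the gains into the modulators and the response. The network of Theorem 4.3 has $k=3$.

An *epoch* presents each adjacent pair of a list in one block of consecutive trials. A block may have any length and include both orders.

**Theorem 4.5.** *Consider any such network and any integer $R\ge1$, and suppose that*

$$
d\ge100\,L\,k^{2L}(21R)^{L-1}.
$$

*There are two lists, with at most $20(21R)^{L-1}$ orthogonal items of norm $1/2$ in total, an ordering of their adjacent pairs, and a linking pair, on which the network fails. Specifically, after $R$ epochs on each list and any prescribed number of linking trials, it answers a cross-list query incorrectly. The same holds for two groups followed by a "same" or "different" linking pair.*

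Hence a network that links correctly for all sets of at most $N\le d$ orthogonal items must satisfy $100Lk^{2L}(21R)^{L-1}>N$. For fixed $k$ and large $N$, this has three consequences:

- One plastic layer fails however long it is trained. This settles the question raised in [1] for networks that are linear up to and including the plastic layer.
- A fixed depth $L\ge2$ requires $\Omega(N^{1/(L-1)})$ epochs.
- The least depth for learning and linking in one epoch lies between $\Omega(\log N)$ and $O(\log^3N)$.

The proof is in Appendix D.

## 5 Discussion

These results give each component of AutoHebb a mathematical role. The fixed weights specify a prior. Hebbian plasticity, repeated across layers, conditions that prior on experience. Neuromodulation delivers the target and excludes redundant trials. Within the class (10), no control network can compensate for too few plastic layers.

Several limits remain. The constants are large, so we make no claim about the mechanism of the small networks trained in [1]. Arithmetic is exact, and Proposition 4.4 does not bound the size of the weights. The guarantee (8) is relative to the total loss. On noisy streams, using it to place the predictor within one posterior standard deviation requires $\epsilon$ of order $1/T$.

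The lower bound concerns worst-case items and orders, and it excludes biases and nonlinear features ahead of a plastic layer. Some restriction of this kind is necessary. With order $d^2$ product units, one plastic layer could accumulate the sufficient statistics and leave the regression to a large fixed network. Closing the gap between $\log N$ and $\log^3N$ remains open.

## A The learning algorithm of a deep stack

We first show that a stack computes an approximate Cholesky factorization, and then read the posterior from its last row. The triangular form of a single layer is familiar from delta-rule networks [20]. Obtaining matrix factorizations from continuous flows is also classical [21], and $\gamma_L$ plays the role of the conversion factor in least-squares arrays [8].

**Plastic weight updates.** Set $\beta=10\tau^2\rho^2$, so that $\beta\le\rho\le1/12$. An argument $(i)$ denotes activity on trial $i$, before that trial's update.

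**Lemma A.1.** *Let $\mathbf Z$ have $n\le T+1$ rows and $\|\mathbf Z\|^2\le4T$. Present its rows in order as learning trials, with target vector $\tilde{\mathbf s}$. Then $\|\mathbf h_l(i)\|^2\le2\rho$ for all $l,i$. Moreover, there is a lower triangular matrix $\mathbf V$ such that*

$$
V_{ii}=1/\gamma_L(i),\qquad(\mathbf V^{-1}\tilde{\mathbf s})_i=\tilde s_i\gamma_L(i)-y_L(i),
$$

*and, with $\mathbf M=\mathbf I+\mathbf Z\boldsymbol\Sigma\mathbf Z^\top$,*

$$
(1-\beta)^L\mathbf M\preceq\mathbf V\mathbf V^\top\preceq(1+\beta)^L\mathbf M. \tag{11}
$$

*Proof.* Let $\mathbf H_l$ have rows $\mathbf h_l(i)^\top$. We prove by induction that $\|\mathbf H_l\|^2\le2\rho$. This holds for $\mathbf H_0=c\mathbf Z$.

Assume it for $l-1$. Put $\mathbf S=\mathbf H_{l-1}\mathbf H_{l-1}^\top$, and let $\mathbf S_-$ be its strictly lower triangular part. By (4),

$$
\mathbf v_l(i)=\mathbf W_l\mathbf h_{l-1}(i)-\sum_{j<i}S_{ij}\mathbf v_l(j).
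$$

Let $\mathbf D=\operatorname{diag}(1/\psi(S_{ii}))$ and $\mathbf Q_l=(\mathbf I+\mathbf S_-)\mathbf D$. Since $\mathbf v_l(i)=D_{ii}\mathbf h_l(i)$, we obtain

$$
\mathbf H_l=\mathbf Q_l^{-1}\mathbf H_{l-1}\mathbf W_l^\top. \tag{12}
$$

The residuals $r_l(i)=\tilde s_i\gamma_l(i)-y_l(i)$ obey the same recursion. Indeed, $D_{ii}r_l(i)=\tilde s_i\gamma_{l-1}(i)-u_l(i)$ is the coefficient in the update of $\mathbf p_l$, so

$$
D_{ii}r_l(i)=r_{l-1}(i)-\sum_{j<i}S_{ij}D_{jj}r_l(j).
$$

Thus $\mathbf r_l=\mathbf Q_l^{-1}\mathbf r_{l-1}$, with $\mathbf r_0=\tilde{\mathbf s}$.

Next we show that $\mathbf Q_l$ is nearly a Cholesky factor of $\mathbf I+\mathbf S$. Write $\mathbf D^2=\mathbf I+\boldsymbol\Delta$. Expanding gives

$$
\mathbf Q_l\mathbf Q_l^\top=\mathbf I+\mathbf S+\mathbf E, \tag{13}
$$

where

$$
\mathbf E=(\boldsymbol\Delta-\operatorname{diag}\mathbf S)+\mathbf S_-\mathbf S_-^\top+\mathbf S_-\boldsymbol\Delta+\boldsymbol\Delta\mathbf S_-^\top+\mathbf S_-\boldsymbol\Delta\mathbf S_-^\top.
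$$

By (3), $\|\boldsymbol\Delta-\operatorname{diag}\mathbf S\|\le4\rho^2$ and $\|\boldsymbol\Delta\|\le2\rho+4\rho^2$. By Lemma E.1, $\|\mathbf S_-\|\le\nu:=\tau\rho$. Since $\rho\le\nu\le1/12$,

$$
\|\mathbf E\|\le4\rho^2+\nu^2+(2\nu+\nu^2)(2\rho+4\rho^2)\le10\nu^2=\beta.
$$

Using $\beta\le\rho$ and $\mathbf S\preceq2\rho\mathbf I$, we get

$$
\mathbf Q_l\mathbf Q_l^\top\succeq(1-\rho)\mathbf I+\mathbf S\succeq\frac{1+\rho}{2\rho}\mathbf S.
$$

By (6) and (12), it follows that $\mathbf H_l\mathbf H_l^\top\preceq(1+\rho)\mathbf Q_l^{-1}\mathbf S\mathbf Q_l^{-\top}\preceq2\rho\mathbf I$. This closes the induction.

Finally, put $\mathbf V_l=\mathbf Q_1\cdots\mathbf Q_l$, with $\mathbf V_0=\mathbf I$. Equation (12) gives $\mathbf V_l\mathbf H_l=\mathbf Z\boldsymbol\Theta_l^\top$. Multiplying (13) by $\mathbf V_{l-1}$ on the left and its transpose on the right yields

$$
\mathbf V_l\mathbf V_l^\top=\mathbf V_{l-1}(\mathbf I+\mathbf E)\mathbf V_{l-1}^\top+\mathbf Z\boldsymbol\Theta_{l-1}^\top\boldsymbol\Theta_{l-1}\mathbf Z^\top.
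$$

The right side lies between $1-\beta$ and $1+\beta$ times the same expression with $\mathbf E=0$. Iterating proves (11) for $\mathbf V=\mathbf V_L$. The remaining claims follow from $\mathbf r_L=\mathbf V^{-1}\tilde{\mathbf s}$ and from multiplying the diagonal entries of the $\mathbf Q_l$. ∎

**Learning.** We now append a query as one more row.

*Proof of Theorem 4.1.* Let $\mathbf X$ and $\mathbf s$ contain the $t\le T$ past inputs and targets. Put $\mathbf M_0=\mathbf I+\mathbf X\boldsymbol\Sigma\mathbf X^\top$, and let $\mathbf w_*$ minimize $F$. The normal equations and the Woodbury identity give

$$
\mathbf w_*=\boldsymbol\Sigma\mathbf X^\top\mathbf M_0^{-1}\mathbf s,\qquad\min F=\mathbf s^\top\mathbf M_0^{-1}\mathbf s,\qquad
\mathbf C=\boldsymbol\Sigma-\boldsymbol\Sigma\mathbf X^\top\mathbf M_0^{-1}\mathbf X\boldsymbol\Sigma.
$$

Take any $\mathbf x$ with $\|\mathbf x\|^2\le3T$. Form $\mathbf Z$ by appending $\mathbf x^\top$ to $\mathbf X$, and put $\tilde{\mathbf s}=(\mathbf s,0)$. Then $\|\mathbf Z\|^2\le4T$, so Lemma A.1 applies.

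Write $\mathbf G=\mathbf V\mathbf V^\top$ and $a_\pm=(1\pm\beta)^L$. Then $a_-\le1\le a_+$ and $a_+/a_-\le e^{2.1\beta L}=e^\theta$. Let $\mathbf e$ be the last coordinate vector, let $\gamma$ be the value of $\gamma_L$ on the query, and put $\kappa=1+\mathbf x^\top\mathbf C\mathbf x$. Define

$$
\mathbf q=\gamma^{-1}\mathbf V^{-\top}\mathbf e,\qquad\mathbf q_*=(-\mathbf M_0^{-1}\mathbf X\boldsymbol\Sigma\mathbf x,\ 1).
$$

Both vectors have last coordinate $1$. Since $\mathbf V\mathbf e=\gamma^{-1}\mathbf e$, direct multiplication gives

$$
\mathbf G\mathbf q=\gamma^{-2}\mathbf e,\qquad\mathbf M\mathbf q_*=\kappa\mathbf e,\qquad
\mathbf q^\top\tilde{\mathbf s}=-\mathbf w^\top\mathbf x,\qquad\mathbf q_*^\top\tilde{\mathbf s}=-\mathbf w_*^\top\mathbf x.
$$

In particular, $\mathbf e^\top\mathbf G^{-1}\mathbf e=\gamma^2$ and $\mathbf e^\top\mathbf M^{-1}\mathbf e=1/\kappa$. Inverting (11) proves (9).

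For (8), put $\mathbf z=\mathbf q-\mathbf q_*$. Its last coordinate is zero, so $\mathbf z^\top\mathbf G\mathbf q=\mathbf z^\top\mathbf M\mathbf q_*=0$. Write $\|\mathbf z\|_{\mathbf M}^2=\mathbf z^\top\mathbf M\mathbf z$, and note that $\|\mathbf q_*\|_{\mathbf M}^2=\kappa$. By (11),

$$
a_-\|\mathbf z\|_{\mathbf M}^2\le\mathbf z^\top\mathbf G\mathbf z
=-\mathbf z^\top\Big(\mathbf G-\frac{a_++a_-}2\mathbf M\Big)\mathbf q_*
\le\frac{a_+-a_-}2\|\mathbf z\|_{\mathbf M}\sqrt\kappa.
$$

The upper left block of $\mathbf M$ is $\mathbf M_0$, so Cauchy–Schwarz gives

$$
\big((\mathbf w-\mathbf w_*)^\top\mathbf x\big)^2=(\mathbf z^\top\tilde{\mathbf s})^2
\le\|\mathbf z\|_{\mathbf M}^2\,\mathbf s^\top\mathbf M_0^{-1}\mathbf s\le\frac\kappa4(e^\theta-1)^2\min F. \tag{14}
$$

By (6), $\|\mathbf C^{-1}\|\le3T$. Hence (14) applies, with $\kappa=2$, to every $\mathbf x$ satisfying $\mathbf x^\top\mathbf C\mathbf x=1$. The maximum of its left side over these $\mathbf x$ is

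$$
(\mathbf w-\mathbf w_*)^\top\mathbf C^{-1}(\mathbf w-\mathbf w_*)=F(\mathbf w)-\min F.
$$

This proves (8). ∎

*Proof of Corollary 4.2.* Put $\Lambda=\ln(1+2T\sigma)\ge\ln2$ and $\rho=2\Lambda/L$. Then $\rho\le1/(12\tau^2)$ and $(1+\rho)^L\ge e^{\rho L/2}=1+2T\sigma$.

As $a$ runs over $[0,1+\rho]$, the sum $c^2\sum_{l<L}a^l$ increases continuously from $c^2\le1/(2T)$ to $((1+\rho)^L-1)/(2T)\ge\sigma$. For each eigenvalue of the desired prior, choose the $a$ that produces it. Let every $\mathbf W_l$ act as $\sqrt a$ on the corresponding eigenspace. Then (5) is the desired prior and (6) holds.

Finally, $\theta=84\tau^2\Lambda^2/L\le0.84\sqrt\epsilon$. By convexity, $\frac12(e^\theta-1)^2\le\frac12(e^{0.84}-1)^2\epsilon\le\epsilon$. ∎

## B A neural mechanism for ranking, grouping and linking

**Main network.** Each stack receives $\mathbf x=\mathbf x_I-\mathbf x_J$ on trial $(I,J)$. Its parameters are

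$$
T=N,\qquad\rho=\frac1{336\tau^2},\qquad L=\Big\lceil\frac{16}\rho\ln\frac{2N}\alpha\Big\rceil,\qquad\mathbf W_l=\sqrt{1+\rho}\,\mathbf I.
$$

Put $\Gamma=(1+\rho)^L\ge e^{\rho L/2}$. Since $\theta=\rho L/16$, we have

$$
\Gamma\ge(2N/\alpha)^8,\qquad e^\theta\le\Gamma^{1/8},\qquad
\boldsymbol\Sigma=\sigma\mathbf I\ \text{ with }\ \sigma=\frac{\Gamma-1}{2N}\ge\frac\Gamma{4N}. \tag{15}
$$

A stack calls a pair *novel* if $\gamma_L^{-2}>\Gamma^{1/2}$, and *familiar* otherwise. Learning only from novel inputs is a standard device in kernel least squares [22].

**Lemma B.1.** *Suppose that the learning trials so far are the edges of a forest on the items, each learned once with target $\pm1$. Choose integers $f_K$ with $|f_K|\le N$ such that $f_I-f_J$ is the target of each learned pair $(I,J)$. For any query $(I,J)$:*

- *if $I,J$ are connected, then $\gamma_L^{-2}\le\Gamma^{1/4}$ and $|y_L/\gamma_L-(f_I-f_J)|\le1/4$;*
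- *otherwise, $\gamma_L^{-2}\ge\Gamma^{5/8}$.*

*Proof.* The integers $f_K$ exist because we can sum targets outward from a root of each tree. By (7), any list of values $\mathbf g\in\mathbb R^N$ can be written as $g_K=\mathbf b^\top\mathbf x_K$ with $\|\mathbf b\|\le\|\mathbf g\|/\alpha$. Taking $\mathbf g=\mathbf f$ gives $\min F\le N^3/(\alpha^2\sigma)$. By (8) and (15),

$$
F(\mathbf w)\le e^{2\theta}\min F\le\frac{4N^4}{\alpha^2\Gamma^{3/4}}\le\frac1{16N}.
$$

Suppose that $I,J$ are connected. Their path gives a vector $\mathbf a$ with entries in $\{0,\pm1\}$ such that $\mathbf x=\mathbf X^\top\mathbf a$, $\mathbf a^\top\mathbf s=f_I-f_J$ and $\|\mathbf a\|^2\le N-1$. Hence

$$
|\mathbf w^\top\mathbf x-(f_I-f_J)|=|\mathbf a^\top(\mathbf X\mathbf w-\mathbf s)|\le\sqrt{NF(\mathbf w)}\le1/4.
$$

Also, $\mathbf X\mathbf C\mathbf X^\top\preceq\mathbf I$, so $1+\mathbf x^\top\mathbf C\mathbf x\le N\le\Gamma^{1/8}$. Now (9) gives $\gamma_L^{-2}\le\Gamma^{1/4}$.

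If $I,J$ are not connected, take $\mathbf g$ to be the indicator of the component of $I$. The corresponding $\mathbf b$ satisfies $\mathbf X\mathbf b=0$, $\mathbf b^\top\mathbf x=1$ and $\|\mathbf b\|^2\le N/\alpha^2$. Therefore

$$
\mathbf x^\top\mathbf C\mathbf x\ge\frac{(\mathbf b^\top\mathbf x)^2}{\mathbf b^\top\mathbf C^{-1}\mathbf b}\ge\frac{\sigma\alpha^2}N\ge\Gamma^{3/4},
$$

and (9) gives $\gamma_L^{-2}\ge\Gamma^{5/8}$. ∎

**Control network.** A stack learns from a trial exactly when it finds the pair novel and the trial is *eligible* for it.

- For the **rank stack**, every training trial is eligible.
- For the **group stack**, trials with $s=+1$ are eligible.
- For the **conflict stack**, a trial is eligible if the rank stack finds it familiar but outputs $|y_L/\gamma_L-s|>1/2$. We call such a trial a *conflict*.

If the conflict stack finds a query novel, the response is the sign of the rank stack's $y_L$. Otherwise, the response is "same" exactly when the group stack finds the query familiar. These rules are Boolean combinations of the feedback bit and $O(1)$ linear inequalities in the outputs.

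*Proof of Theorem 4.3.* By induction and Lemma B.1, each stack learns a pair only when that pair joins two different components. Its learned pairs therefore form a forest, whose components are those of the graph of all its eligible trials. This proves part 3 and keeps each stack within its budget. It also shows that a pair is familiar exactly when it is joined by a chain of eligible trials.

For items connected in the rank stack, the integer $f_I-f_J$ is determined by their path and never changes. A familiar trial is a conflict exactly when $f_I-f_J\ne s$.

In a ranking task, $f_I-f_J=r_I-r_J$, so no conflict occurs. Every query on distinct items is answered by the rank stack. If the items are connected, its error is at most $1/4$ while $|r_I-r_J|\ge1$. This proves part 1.

In a grouping task, suppose that $(I,J)$ and later $(J,I)$ are presented, with $I\ne J$ and common target $s$. If the first trial is not a conflict, then $f_I-f_J=s$ after it, whether it was novel or familiar. The second trial then has $f_J-f_I=-s$ and is a conflict. Thus each pair presented in both orders is connected in the conflict stack. The queries in part 2 are therefore answered by the group stack, which gives the stated response.

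For tasks of one known kind, use the rank stack or the group stack alone. ∎

## C Realization with tanh units and one neuromodulator

*Proof of Proposition 4.4.* Trials with $m=0$ change nothing. It suffices to consider at most $T$ learning trials followed by one query, and these sequences form a compact set. We construct the network in three steps, each of which converges uniformly on this set.

**Separating the two signals.** For a signal $z$, define its accumulator by $\mathcal I[z](t)=\sum_{i<t}m_iz(i)$. Splitting a double sum into the terms with $i<j$, $i>j$ and $i=j$ gives

$$
\mathcal I[1]\,\mathcal I[z]-\mathcal I\big[\mathcal I[1]z\big]-\mathcal I\big[\mathcal I[z]\big]=\sum_{i<t}m_i^2z(i).
$$

Put $\mu'=\mu(1-\delta s)$. Then $m=-\mu'$ and $m+m^2=-\delta\mu's$. A constant number of accumulators, products and linear units therefore computes $\sum_{i<t}\mu_i's_iz(i)$.

Apply this to each coordinate of $\gamma_{l-1}\mathbf h_{l-1}$, and call the resulting activity vector $\mathbf p_l^+$. Let $u_l$ be a linear unit with fixed input $y_{l-1}+(\mathbf p_l^+)^\top\mathbf h_{l-1}$ and Hebbian synapses from $\mathbf h_{l-1}$. Let $\mathbf v_l$ be a linear Hebbian layer, and compute the gain in (2) by products.

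This circuit obeys (2) and (4) exactly, with $\mu'$ in place of $\mu$. Including units that copy signals forward, it uses $O(1)$ layers of width $O(d)$ for each layer of the stack. Its outputs are polynomials in the inputs and in $\delta$, so they converge uniformly to those of the stack as $\delta\to0$.

**Accumulators.** Give a linear unit a fixed input $z$ and one plastic synapse, with coefficient $a$, from a constant unit of value $1$. Its activity is $o=z+aP$, where $P=\mathcal I[o]$. The next layer can compute $(o-z)/a=P$, which converges to $\mathcal I[z]$ as $a\to0$, uniformly over bounded signals. The circuit now consists only of products and affine units, some with Hebbian synapses.

**Tanh units.** Represent each value $z$ by the activity $\zeta z$. In each affine unit, multiply the bias by $\zeta$ and the plasticity coefficients by $\zeta^{-2}$. After dividing activities by $\zeta$ and plastic weights by $\zeta^2$, the dynamics (1) become the original dynamics with the identity activation replaced by $\tanh(\zeta\,\cdot)/\zeta$. This function converges to the identity, uniformly on bounded sets.

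Products reduce to squares by polarization. As in [23], squares are computed by non-plastic units through the locally uniform limit

$$
\frac{\tanh(1+\zeta z)+\tanh(1-\zeta z)-2\tanh1}{\zeta^2\tanh''(1)}\longrightarrow z^2.
$$

Only finitely many operations are composed. Choosing $\delta$, then $a$, then $\zeta$ small enough gives error at most $\xi$.

For Theorem 4.3, place three such networks side by side, with each neuromodulator's plasticity coefficients equal to zero outside its own stack. By Lemma B.1, every decision that determines a gate or a guaranteed response has a uniform positive margin. For small $\xi$, induction over trials shows that all of these decisions are unchanged. ∎

## D The limits of shallow plasticity

The proof tracks how far along a list the influence of a trial can spread. The role of depth resembles that of adaptivity in dynamic data structures [24].

*Proof of Theorem 4.5.* Put $q=(21R)^{L-1}$, and let $n$ be the least power of $3$ greater than $2q+1$. Each list has items at positions $0,\dots,n$. Since $n\le9q$, the total number of items is at most $20q$.

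**Choice of items.** Let $\mathcal M_0$ consist of the two maps $\mathbf x\mapsto(\mathbf x,0)$ and $\mathbf x\mapsto(0,\mathbf x)$. Let $\mathcal M_l$ consist of the maps $\Pi'\mathbf W_l\mathbf U_l\Phi$, where $\Phi\in\mathcal M_{l-1}$ and $\Pi'$ projects onto one type of coordinates of $\mathbf z_l$. Then $|\mathcal M_l|\le2k^l$.

Choose orthogonal items of norm $1/2$ such that, for $I\ne J$,

$$
\langle\Pi\mathbf U_l\Phi\mathbf x_I,\ \mathbf U_l\Phi'\mathbf x_J\rangle=0 \tag{16}
$$

for all $1\le l\le L$, all $\Phi,\Phi'\in\mathcal M_{l-1}$ and all type projections $\Pi$ of $\mathbf a_l$. The items can be chosen one at a time. Each earlier item imposes at most $5Lk^{2L}$ homogeneous linear conditions, so there are always fewer than $d$ conditions.

Let $E_l(I)=\operatorname{span}\{\Phi\mathbf x_I:\Phi\in\mathcal M_l\}$. We say that a vector is *supported on* a set of items if it lies in the sum of their spaces $E_l(I)$. Both $\mathbf W_l\mathbf U_l$ and the projections $\Pi'$ preserve support.

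**Spread of support.** A *probe* presents one item in one input position, with zero in the other, after list training and before linking. It causes no update. For a trial or probe $e$, let $\mathcal S_0(e)$ be its set of items, and define

$$
\mathcal S_l(e)=\mathcal S_{l-1}(e)\ \cup\bigcup_{e'}\mathcal S_l(e'), \tag{17}
$$

where $e'$ ranges over earlier training trials with $\mathcal S_{l-1}(e')\cap\mathcal S_{l-1}(e)\ne\emptyset$.

We claim that $\mathbf z_l(e)$ is supported on $\mathcal S_l(e)$. By (10), an earlier trial $e'$ contributes to $\mathbf z_l(e)$ a linear combination of the vectors

$$
\Pi'\mathbf z_l(e')\,\langle\Pi\mathbf a_l(e'),\mathbf a_l(e)\rangle. \tag{18}
$$

By (16), these vanish when the supports in layer $l-1$ are disjoint. The claim follows by induction on the layer and on time, regardless of the modulators.

**Order of training.** Within each epoch, present the left third of a list's $n$ adjacent pairs, then the right third, then the middle third. Order each third recursively in the same way. Assign the pair $\{i,i+1\}$ the position $i+1/2$.

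Consider a sequence of trials in one epoch that runs backward in time and moves at most $3^j$ positions per step. We claim that its net displacement is less than $3^{j+1}$. This is immediate if $3^{j+1}>n$. Otherwise, divide the pairs into aligned blocks of length $3^{j+1}$. A step crossing rightward over the boundary between a block's left and middle thirds must start in the left third and end in the middle third. Such a step goes forward in time, so it cannot occur. These boundaries are spaced $3^{j+1}$ apart, which bounds the rightward displacement. The boundaries between the middle and right thirds bound the leftward displacement in the same way.

We now show that, for every list trial or probe $e$, the set $\mathcal S_l(e)$ lies in the same list and within distance $\varrho_l=(21R)^l/2$ of $e$. This is clear for $l=0$. For the inductive step, write $\varrho=\varrho_{l-1}$ and choose $j\ge0$ with $2\varrho\le3^j<6\varrho$.

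Unrolling (17), each item of $\mathcal S_l(e)$ lies within $\varrho$ of the end of a chain that starts at $e$, runs backward in time and has steps of length at most $2\varrho$. The chain has at most $R$ pieces within single epochs, each with displacement less than $18\varrho$. It has at most $R$ other steps. The item is therefore within $(20R+1)\varrho\le\varrho_l$ of $e$.

**Linking.** A linking pair consists of one end item from each list. By induction in (17), every linking trial $e$ has $\mathcal S_l(e)$ contained in the union of the sets $\mathcal S_l$ of the probes of those two items.

The item at position $(n-1)/2$ of either list is more than $q=2\varrho_{L-1}$ away from both ends. For every $l\le L-1$, the set $\mathcal S_l$ of its probe is therefore disjoint from that of every linking trial. By (18) and induction on the layer, the linking updates leave all activities for this input unchanged. They also leave its plastic readouts unchanged, since the changes are combinations of the same vanishing inner products.

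By linearity, linking does not change the activities or readouts for the query formed by these two middle items. The response is thus the same whether the link places the first list above the second or the second above the first. The correct answers differ, so the network fails in one of the two cases.

For grouping, label all within-list pairs "same", and label the linking pair either "same" or "different". The identical argument applies. ∎

## E Supplementary mathematical statements

The following is a form of the classical bound on triangular truncation [25].

**Lemma E.1.** *Let $\mathbf S$ be an $n\times n$ matrix with $0\preceq\mathbf S\preceq2\rho\mathbf I$ and $n\le2^\tau$. Its strictly lower triangular part has norm at most $\tau\rho$.*

*Proof.* The matrix $\mathbf S-\rho\mathbf I$ has norm at most $\rho$ and the same off-diagonal entries as $\mathbf S$. Index rows and columns by $0,\dots,n-1$. Divide the entries $(i,j)$ with $i>j$ into $\tau$ classes, according to the highest binary digit in which $i$ and $j$ differ. Each class consists of rectangular submatrices of $\mathbf S-\rho\mathbf I$ with pairwise disjoint row sets and pairwise disjoint column sets. The matrix formed by one class therefore has norm at most $\rho$. Summing over the classes proves the bound. ∎
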